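\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\II}{\mathrm{II}}

\begin{document}

\title{Linear or NP-Hard: A Classification of Semialgebraic Sensors for Control and Estimation of Planar and Spatial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bearing-based localization and leader-follower formation control have a property that their distance-based counterparts lack: infinitesimal rigidity guarantees a unique solution, and one linear protocol finds it from every initial state. This paper asks which sensors have this property. A sensor is an analytic semialgebraic function of the relative position of two agents, with constant rank, connected level sets, and no blind direction. In two and three dimensions we prove a dichotomy. If all level sets are flat, the linear protocol extends. If one is curved, infinitesimal rigidity fails to give uniqueness on an open set of configurations, and anchored networks, in which nonadjacent agents may coincide, simulate arbitrary Boolean circuits. Feasibility is then NP-hard. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm localizes even those networks that are infinitesimally rigid and uniquely localizable. In dimension $d\ge4$ the dichotomy holds for ranks $1$, $d-1$ and $d$, and fails for every other rank. Among planar sensors defined at all nonzero relative positions, only the bearing and the full relative position have the property.
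\end{abstract}

\section{Introduction}

Rigidity theory is the standard tool for deciding whether measurements between neighbors determine a network, and its answers depend strongly on the sensor. With distances, infinitesimal rigidity gives only local uniqueness \cite{Hendrickson}. Finding a configuration is NP-hard \cite{Saxe}, and remains intractable for uniquely localizable networks unless $\mathrm{NP}=\mathrm{RP}$ \cite{AGY,Aspnes}. With bearings, the constraints are linear \cite{Whiteley} and infinitesimal rigidity gives global uniqueness \cite{ZZrigidity}. Zhao and Zelazo \cite{ZZ} built on this contrast to solve formation control and network localization by a single globally convergent linear protocol; see also \cite{ZZloc}.

It is natural to ask what makes bearings work, and which other sensors work equally well. Existing results mostly treat one model at a time, such as non-Euclidean norms \cite{DHN} or mixed measurements \cite{LJW}. The general theories in \cite{Stacey,CMNT} give conditions on the network for a given measurement model. We know of no result that classifies the sensors themselves.

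In this paper we give such a classification. We consider functions $h(p_j-p_i)$ that are analytic and semialgebraic, and have constant rank, connected level sets, and no blind direction (Definition~\ref{def:sensor}). Suppose that the rank is $1$, $d-1$ or $d$, which is automatic for $d\le3$. Then exactly one of the following holds.
\begin{enumerate}[(i)]
\item All level sets are flat. A rank test decides unique localizability, and the protocol of \cite{ZZ} extends (Theorem~\ref{thm:flat}).
\item Some level set is curved. Some graph is infinitesimally rigid but ambiguous on an open set of configurations (Theorem~\ref{thm:amb}). Moreover, networks with a fixed finite set of anchors and readings simulate all Boolean circuits, provided that nonadjacent agents may coincide (Theorem~\ref{thm:circuit}).
\end{enumerate}
Thus the known difficulties of distances are shared by every curved sensor of these ranks, however slight its curvature. The restriction on the rank is exact (Theorem~\ref{thm:sharp}).

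The closest general results come from constraint satisfaction over the reals. Bodirsky, Jonsson and von Oertzen \cite{BJO} prove NP-hardness for linear programming extended by any semialgebraic relation that is not essentially convex. Miltzow and Schmiermann \cite{MS} prove $\exists\R$-completeness for addition together with a well-behaved curved equation. Both results are given linear equations for free. A network offers only pairwise readings of one sensor, so copying and addition must be built from it. The construction must also exclude spurious solutions on distant parts of the level sets, whose shape is arbitrary. Lemma~\ref{lem:logic} does this by differentiating a hypothetical spurious solution with respect to the design parameters. The use of rigid gadgets as logic gates follows Saxe \cite{Saxe}, and our gate is a form of Schaefer's one-in-three relation \cite{Schaefer}. For distances alone, stronger hardness results are known \cite{Abel}.

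\paragraph*{Notations}
For $A,B\subseteq\R^d$, write $A\pm B=\{a\pm b:a\in A,\ b\in B\}$. The differential of $h$ is $Dh$, and $\II$ denotes the second fundamental form of a submanifold. For a directed graph $\G=(\V,\E)$ with incidence matrix $H$, let $\bar H=H\otimes I_d$. Throughout, $d\ge2$.

\section{Preliminaries to Sensor Geometry}

A set is \emph{semialgebraic} if it is a finite union of sets defined by polynomial equations and inequalities. A map is semialgebraic if its graph is.

\begin{definition}[Sensor]\label{def:sensor}
A \emph{sensor} of rank $k$ is a real-analytic semialgebraic map $h:\Omega\to\R^q$, on a nonempty connected open set $\Omega\subseteq\R^d$, such that:
\begin{enumerate}[(a)]
\item $Dh$ has rank $k$ everywhere;
\item every level set of $h$ is connected;
\item there is no \emph{blind direction}, that is, no $w\ne0$ with $Dh(z)w=0$ for all $z\in\Omega$.
\end{enumerate}
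\end{definition}

Denote the level set through $z$ by $F_z$. It is a submanifold of dimension $d-k$ with tangent space $T_z=\mathrm{Null}(Dh(z))$. Only the level sets matter, so reporting an angle or a logarithm in place of an algebraic quantity changes nothing. Condition (c) loses nothing either, since no agent can be located along a blind direction. By analyticity it implies that
\begin{equation}\label{eq:noblind}
\{z:w\in T_z\}\text{ is nowhere dense for each }w\ne0 .
\end{equation}

\begin{definition}[Flat and Curved Sensors]
A sensor is \emph{flat} if each level set is an open subset of an affine subspace. Otherwise it is \emph{curved}.
\end{definition}

Since level sets are connected, a sensor is curved exactly when $\II\ne0$ at some point of some level set. Sensors of rank $d$ are flat. The bearing $z/\|z\|$ is flat of rank $d-1$, and the distance is curved of rank $1$.

We use the following standard facts \cite[Chs.~2, 3, 8, 9]{BCR}.
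\begin{enumerate}[(S1)]
\item Sets defined from semialgebraic sets by Boolean operations and projections are semialgebraic. A semialgebraic set with empty interior is nowhere dense, and a discrete one is finite.
\item If the projection of a semialgebraic set $S\subseteq\R^a\times\R^b$ to $\R^a$ has an interior point, then $S$ contains the graph of an analytic map on an open box.
\item If a smooth semialgebraic map has rank at most $r$ at each point of a semialgebraic set $S$, then the image of $S$ has dimension at most $r$.
\item A semialgebraic set has the same dimension as its Zariski closure. For a connected analytic semialgebraic manifold, this closure is irreducible and equals the Zariski closure of any nonempty open piece. Its singular locus has smaller dimension.
\end{enumerate}

\begin{lemma}\label{lem:sep}
For each $w\ne0$, the set $\{z\in\Omega:z+w\in F_z\}$ is nowhere dense.
\end{lemma}
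\begin{proof}
Otherwise, by (S1), it contains a nonempty open set $O$. Let $Y$ be the Zariski closure of the graph of $h$. The graphs over $O$ and $O+w$ differ by the translation $(w,0)$, and both have Zariski closure $Y$. Hence $Y$ is invariant under all integer multiples of $(w,0)$, and therefore under all real multiples. For $z$ in a nonempty open set, $(z,h(z))$ is a nonsingular point of $Y$, near which $Y$ coincides with the graph. There $Dh(z)w=0$, contrary to \eqref{eq:noblind}.
\end{proof}

\section{Problem Formulation}

Fix a sensor $h$. A \emph{network} consists of a directed graph $\G=(\V,\E)$, a partition of $\V$ into \emph{anchors} $\V_a$ and \emph{followers} $\V_f$, and positions $p_i\in\R^d$ with $p_j-p_i\in\Omega$ for all $(i,j)\in\E$. Nonadjacent agents may occupy the same point. The \emph{reading} of an edge is $c_{ij}=h(p_j-p_i)$. It is known to both endpoints, so the orientation only records the order of subtraction.

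By \emph{data} we mean a graph, anchor positions, and a reading on each edge. A configuration $x$ is \emph{consistent} with the data if its anchors are in place and
\[
x_j-x_i\in h^{-1}(c_{ij}),\qquad (i,j)\in\E .
\]
A network is \emph{uniquely localizable} if $p$ is the only configuration consistent with its data. An \emph{infinitesimal motion} is a family of vectors $v_i$ that vanishes on $\V_a$ and satisfies $v_j-v_i\in T_{p_j-p_i}$ on every edge. The network is \emph{infinitesimally rigid} if its only infinitesimal motion is zero. For bearings, this holds under the hypotheses of \cite{ZZ}: infinitesimal bearing rigidity and two anchors at distinct points.

\subsection{Formation Control and Network Localization}

\begin{problem}[Formation Control]\label{prob:control}
Regard the readings as constraints and the anchors as fixed leaders. Using relative positions of neighbors, steer followers $\dot x_i=u_i$ to a consistent configuration.
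\end{problem}

\begin{problem}[Network Localization]\label{prob:loc}
Given the data of a network, update estimates $x_i$ so that $x_i\to p_i$ for every follower.
\end{problem}

For a uniquely localizable network, both problems ask for the same configuration.

\subsection{A Linear Protocol}

Suppose that $h$ is flat. For an edge $e$, let $z_e$ be any point of the level set given by its reading, and let $\Pi_e$ be the orthogonal projection onto $T_{z_e}^\perp$. Neither $\Pi_e$ nor $\Pi_ez_e$ depends on the choice of $z_e$. Keep the anchors fixed, and let each follower run
\begin{multline}\label{eq:protocol}
\dot x_i=\sum_{e=(i,j)\in\E}\Pi_e(x_j-x_i-z_e)\\
-\sum_{e=(j,i)\in\E}\Pi_e(x_i-x_j-z_e).
\end{multline}
Define $\Lap=\bar H^\T\mathrm{diag}(\Pi_e)\bar H$, and let $\Lap_{ff}$ be its follower block. For bearings, $\Pi_ez_e=0$ and \eqref{eq:protocol} is the protocol of \cite{ZZ}.

\section{Convergence Analysis for Flat Sensors}

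The argument of \cite{ZZ} carries over directly.

\begin{theorem}[Convergence]\label{thm:flat}
Let $h$ be flat, of any rank. For any network, the following are equivalent: it is infinitesimally rigid; it is uniquely localizable; $\Lap_{ff}$ is positive definite. In that case \eqref{eq:protocol} converges exponentially to $p$ from every initial state, and so solves Problems~\ref{prob:control} and~\ref{prob:loc}.
\end{theorem}
\begin{proof}
If $v$ vanishes on the anchors, then
\[
v_f^\T\Lap_{ff}v_f=\sum_{e=(i,j)}\|\Pi_e(v_j-v_i)\|^2 .
\]
So $\Lap_{ff}$ is positive definite exactly when the network is infinitesimally rigid. By flatness, $x-p$ is an infinitesimal motion for each consistent $x$. Conversely, $p+\epsilon v$ is consistent for each infinitesimal motion $v$ and small $\epsilon$. Finally, $p$ is an equilibrium of \eqref{eq:protocol}, so the error obeys $\frac{d}{dt}(x_f-p_f)=-\Lap_{ff}(x_f-p_f)$.
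\end{proof}

\section{Analysis of Curved Sensors}

Throughout this section, $h$ is curved and has rank $1$ or $d-1$.

\subsection{Ambiguity}

We first show that a few anchors can confine a follower to a curve that is not straight.

\begin{lemma}\label{lem:track}
There are level sets $F_1,\dots,F_m$ and vectors $o_1,\dots,o_m$ such that
\[
\Gamma=\bigcap_{l=1}^m(F_l-o_l)
\]
is a one-dimensional analytic semialgebraic submanifold whose tangent line at each $u\in\Gamma$ is $\bigcap_lT_{o_l+u}$. At some point of $\Gamma$, its tangent vector $\xi$ satisfies $\II_{F_1}(\xi,\xi)\ne0$. In particular, $\Gamma$ has nonzero curvature there. One can take $m=1$ for rank $d-1$, and $m=d-1$ for rank $1$.
\end{lemma}
\begin{proof}
For rank $d-1$, take a curved level set.

For rank $1$, choose $z_1$ at which $\II\ne0$, and put $W=T_{z_1}$. Suppose that $\dim W\ge2$ and $\II|_W\ne0$. A nonzero quadratic form on $W$ vanishes on at most two hyperplanes of $W$. By \eqref{eq:noblind}, some $T_z$ contains neither $W$ nor any of these hyperplanes. Then $W\cap T_z$ has dimension $\dim W-1$, and $\II$ is nonzero on it. Repeating this step gives $z_1,\dots,z_{d-1}$ whose tangent spaces meet in a line on which $\II\ne0$.

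Put $F_l=F_{z_l}$. Apply Sard's theorem to the map $(w_1,\dots,w_m,u)\mapsto(w_l-u)_l$ on $\prod_lF_l\times\R^d$. For almost every $(o_l)$, the hypersurfaces $F_l-o_l$ then have independent normals at all common points. Choose such $(o_l)$ close to $(z_l)$. By the implicit function theorem, $\Gamma$ has a point near $0$ at which $\II_{F_1}(\xi,\xi)\ne0$ still holds.
\end{proof}

\begin{theorem}[Ambiguity on an Open Set]\label{thm:amb}
Let $h$ be curved, of rank $1$ or $d-1$. There are a graph with anchors and a nonempty open set of configurations, each of which is infinitesimally rigid and not uniquely localizable.
\end{theorem}
\begin{proof}
\emph{Rank $d-1$.} Let $U$ be the span of all the lines $T_z$, and let $r=\dim U$. Each level set lies in a translate of $U$. Choose $z_1,z_2$ on one level set with $T_{z_1}\ne T_{z_2}$, close enough to lie in one chart of the constant rank theorem. Choose $z_3,\dots,z_r$ with $\bigoplus_lT_{z_l}=U$. Take a directed path of $r$ edges whose two ends are anchors. The sequences of edge vectors
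\[
(z_1,z_2,z_3,\dots,z_r),\qquad(z_2,z_1,z_3,\dots,z_r)
\]
give distinct configurations with the same data. The increments of an infinitesimal motion lie in independent lines and sum to zero. Hence both configurations, and all nearby ones, are infinitesimally rigid.

Now perturb the first sequence to $(z_l')$. Summation maps $\prod_lF_{z_l'}$ into the affine space $\sum_lz_l'+U$, and both have dimension $r$. Before the perturbation, this map is nonsingular at the second sequence. The implicit function theorem therefore gives a second consistent configuration for all small perturbations.

\emph{Rank $1$.} Let $u(t)$ be a regular parametrization of $\Gamma$ with $\II_{F_1}(\dot u(0),\dot u(0))\ne0$. Near $o_1+u(0)$, describe the level sets by a scalar function $f$ with $Df\ne0$. The function
\[
\psi(t,t')=Df(o_1+u(t'))\,\dot u(t)
\]
vanishes for $t=t'$, and $\partial_{t'}\psi(0,0)=D^2f(\dot u,\dot u)\ne0$. So $\psi(t,t')$ and $\psi(t',t)$ are nonzero for small $t\ne t'$. Fix such a pair, and join one follower $x$ to $d$ anchors so that its constraints are
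\[
x+o_l\in F_l\ \ (l\le d-1),\qquad o_1+u(t)+u(t')-x\in F_1 .
\]
Both $u(t)$ and $u(t')$ are solutions. Locally these are $d$ scalar equations in $d$ unknowns, and the Jacobian is nonsingular at both solutions because $\psi\ne0$. Both solutions thus persist under small changes of the anchors and readings.
\end{proof}

\subsection{Logic on a Curve}

The curve $\Gamma$ may contain straight pieces and translated copies of its own arcs. The next two lemmas control their effect.

\begin{lemma}\label{lem:arc}
There is an analytic semialgebraic arc $y:I\to\Gamma$, on an open interval $I$ and of arbitrarily small diameter, such that:
\begin{enumerate}[(a)]
\item $\dot y(s)$ and $\dot y(t)$ are linearly independent for $s\ne t$;
\item if $y(J)+c\subseteq\Gamma$ and $y(J')-c\subseteq\Gamma$ for nonempty open intervals $J,J'\subseteq I$, then $c=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
A short arc $y_0$ through a point of nonzero curvature satisfies (a). Let $C$ be the set of $c$ such that $\Gamma$ contains a subarc of $y_0+c$. Let $Y$ be the Zariski closure of $y_0$, an irreducible curve that is not a line. For $c\in C$, the curve $Y+c$ is one of the finitely many irreducible components of the Zariski closure of $\Gamma$. Distinct $c$ give distinct components, since an irreducible curve invariant under a nonzero translation is a line. So $C$ is finite, and it contains $0$.

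Let $c^*$ be the lexicographically largest element of $C$, and let $y$ be a short subarc of $y_0+c^*$ contained in $\Gamma$. Under the hypothesis of (b), both $c^*+c$ and $c^*-c$ belong to $C$. Hence $c=0$.
\end{proof}

\begin{lemma}\label{lem:branch}
Let $X(s,t)$ be analytic on an open box in $I^2$. Suppose that $X\in\Gamma$, $y(s)+y(t)-X\in\Gamma$, and $\partial_s\partial_tX=0$. Then $X=y(s)$, or $X=y(t)$, or $X$ is \emph{straight}: neither $\partial_sX$ nor $\partial_tX$ vanishes identically, and both take values in one fixed line through the origin.
\end{lemma}
\begin{proof}
The vector $\partial_sX$ depends only on $s$, and $\partial_tX$ only on $t$. Both are tangent to $\Gamma$ at $X$, so they are linearly dependent for all $s,t$. If neither vanishes identically, $X$ is straight.

Otherwise, say $\partial_tX\equiv0$. Then $\bar X=y(s)+y(t)-X$ has $\partial_t\bar X=\dot y(t)$. Since $\bar X\in\Gamma$, the vector $\partial_s\bar X$ is parallel to $\dot y(t)$ for every $t$, and so it is zero by Lemma~\ref{lem:arc}(a). Thus $X=y(s)+c$ and $\bar X=y(t)-c$ for a constant $c$, and Lemma~\ref{lem:arc}(b) gives $c=0$.
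\end{proof}

For parameters $t_1,t_2,t_3\in I$, write $y_a=y(t_a)$ and
\[
A_{ab}=\Gamma\cap(y_a+y_b-\Gamma),\qquad a\ne b .
\]
The set $A_{ab}$ contains $y_a$ and $y_b$, but it may contain other points too. Encode a bit $\alpha\in\{0,1\}$ by
\[
Q_\alpha=y_3+\alpha(y_1-y_3),\qquad R_\alpha=y_3+\alpha(y_2-y_3).
\]

\begin{lemma}\label{lem:logic}
There are distinct $t_1,t_2,t_3\in I$ with the following properties.
\begin{enumerate}[(a)]
\item For each $P\in A_{ab}$, the tangent lines of $\Gamma$ at $P$ and at $y_a+y_b-P$ have different directions. Each $A_{ab}$ is finite.
\item The only solutions $(Q,R)$ of
\begin{equation}\label{eq:switch}
Q\in A_{13},\quad R\in A_{23},\quad Q-R+y_2\in A_{12}
\end{equation}
are $(Q_0,R_0)$ and $(Q_1,R_1)$.
\item For bits $\alpha,\beta,\gamma$, the system
\begin{equation}\label{eq:adder}
\begin{gathered}
w\in\Gamma,\qquad w-Q_\alpha+y_3\in A_{23},\\
w-R_\beta+y_3\in A_{13},\qquad w-Q_\gamma+y_1\in A_{12}
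\end{gathered}
\end{equation}
has a solution if and only if $\alpha+\beta=\gamma$ as integers. The solution is then unique, and is one of $y_1,y_2,y_3$.
\end{enumerate}
\end{lemma}
\begin{proof}
The set of triples at which a property fails is semialgebraic. By (S1), it suffices to show that each such set has empty interior. Write $\partial_a=\partial/\partial t_a$ and $\dot y_a=\dot y(t_a)$.

(a) The sum map $\Gamma\times\Gamma\to\R^d$ has rank one at pairs with parallel tangents. By (S3), the sums of such pairs form a set of dimension at most one. The map $(t_a,t_b)\mapsto y_a+y_b$ has rank two off the diagonal, so it cannot send an open set into this set. When the tangents differ, each point of $A_{ab}$ is isolated, and $A_{ab}$ is finite.

From now on we consider only triples that satisfy (a). A continuous function of $(t_1,t_2,t_3)$ on a box, with values in the finite set $A_{ab}$, is independent of the third parameter.

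(b) The two stated pairs satisfy \eqref{eq:switch}, with $Q-R+y_2$ equal to $y_2$ and $y_1$, respectively. Suppose that another solution exists for an open set of triples. By (S2), we can choose it analytically on a box. Put $P=Q-R+y_2$. Then $Q$ is independent of $t_2$, $R$ of $t_1$, and $P$ of $t_3$. Consequently
\begin{equation}\label{eq:der}
\partial_1P=\partial_1Q,\quad\partial_3Q=\partial_3R,\quad\partial_2P+\partial_2R=\dot y_2 .
\end{equation}
Differentiating again gives $\partial_1\partial_2P=\partial_1\partial_3Q=\partial_2\partial_3R=0$. So Lemma~\ref{lem:branch} applies to each of $P,Q,R$.

A partial derivative of a straight function is neither identically $0$ nor identically $\dot y_a$. Hence, by the first two equations of \eqref{eq:der}, if one of $P,Q,R$ is straight, then all three are, with the same line. The third equation then puts $\dot y_2$ in that line for all $t_2$, contrary to Lemma~\ref{lem:arc}(a). Therefore $Q$ is $y_1$ or $y_3$, and $R$ is $y_2$ or $y_3$. Since $\partial_3Q=\partial_3R$, the pair is $(y_1,y_2)$ or $(y_3,y_3)$. This is a contradiction.

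(c) The last three conditions of \eqref{eq:adder} read
\begin{gather*}
w-\alpha(y_1-y_3)\in A_{23},\qquad w-\beta(y_2-y_3)\in A_{13},\\
w-(1-\gamma)(y_3-y_1)\in A_{12}.
\end{gather*}
Substitution shows that $w=y_1,y_2,y_3$ are solutions for $(\alpha,\beta,\gamma)=(1,0,1),(0,1,1),(0,0,0)$, respectively. Suppose that, for some fixed bits, a solution outside this list exists for an open set of triples. Choose it analytically on a box. The three displayed points are independent of $t_1$, $t_2$ and $t_3$, respectively, so
\begin{equation}\label{eq:derw}
\partial_1w=\alpha\dot y_1,\quad\partial_2w=\beta\dot y_2,\quad\partial_3w=(1-\gamma)\dot y_3 .
\end{equation}
These vectors are tangent to $\Gamma$ at $w$. By Lemma~\ref{lem:arc}(a), at most one of $\alpha,\beta,1-\gamma$ equals $1$. In particular $\alpha=0$ or $\beta=0$, so $w\in A_{23}$ or $w\in A_{13}$. By \eqref{eq:derw}, the mixed derivatives of $w$ vanish and $w$ is not straight. Lemma~\ref{lem:branch} shows that $w$ is one of $y_1,y_2,y_3$. Then \eqref{eq:derw} forces the corresponding bits in the list, a contradiction.
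\end{proof}

\subsection{Complexity}

We now realize \eqref{eq:switch} and \eqref{eq:adder} by networks. The construction uses only finitely many real constants. Its output is therefore a graph with labels from a fixed finite alphabet, and no assumption on computing with $h$ is needed.

\begin{theorem}[Simulation of Circuits]\label{thm:circuit}
Let $h$ be curved, of rank $1$ or $d-1$, and let $\delta>0$. There are $\delta_0>0$ and finite sets of anchor positions and readings with the following property. From any Boolean circuit one can construct, in polynomial time, data over these sets such that:
\begin{enumerate}[(a)]
\item the consistent configurations are in bijection with the satisfying assignments;
\item every consistent configuration is infinitesimally rigid;
\item each follower has at most three possible positions, which are determined by its role in the construction and lie within $\delta$ of one another;
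\item an estimate of a consistent configuration, with error at most $\delta_0$ at each follower, reveals its assignment.
\end{enumerate}
Nonadjacent agents may coincide in these configurations.
\end{theorem}
\begin{proof}
Take the arc of Lemma~\ref{lem:arc} with diameter below $\delta$, and the points of Lemma~\ref{lem:logic}. Give each agent a nominal position $\bar p_i$, and call $u_i=x_i-\bar p_i$ its displacement. Anchors have displacement $0$ unless stated otherwise.

\emph{Attachments.} Let $j$ be a follower and $v\in\R^d$. Suppose that $2m$ agents with a common displacement $u$ are available at the nominal positions
\[
\bar p_j-v-o_l,\qquad \bar p_j+y_a+y_b-v+o_l,\qquad l=1,\dots,m .
\]
Add an edge from the $l$th agent of the first group to $j$, and an edge from $j$ to the $l$th agent of the second group. Give both edges the reading of $F_l$. The first $m$ edges say exactly that $u_j-u+v\in\Gamma$. All $2m$ edges together say exactly that
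\begin{equation}\label{eq:attach}
u_j-u+v\in A_{ab}.
\end{equation}
An infinitesimal motion that vanishes at the $2m$ agents has, at $j$, a value in two different tangent lines of $\Gamma$, by Lemmas~\ref{lem:track} and~\ref{lem:logic}(a). So it vanishes at $j$.

\emph{Signals.} Let $A$ be $A_{13}$ or $A_{23}$. Using \eqref{eq:attach} with anchors, we can place a follower at any nominal position and confine its displacement to the finite set $A$. By Lemma~\ref{lem:sep}, there is an open ball $B\subseteq\Omega$ such that $z+w\notin F_z$ for all $z\in B$ and all nonzero $w\in A-A$. Consider an edge between two confined followers, with nominal edge vector $z\in B$ and reading $h(z)$. It is satisfied exactly when their displacements are equal.

Since $B-B$ is a neighborhood of $0$, every vector is a finite sum of vectors from $B\cup(-B)$. Any finite collection of confined followers can therefore be joined into a tree by such edges, using further confined followers. Call this tree a \emph{signal}. Its constraints say exactly that all its followers have one common displacement in $A$.

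\emph{Variables.} A variable consists of a signal $Q\in A_{13}$ and a signal $R\in A_{23}$. Attach one follower of the first to $2m$ followers of the second, so as to impose $Q-R+y_2\in A_{12}$. By Lemma~\ref{lem:logic}(b), a variable has exactly two consistent states, $(Q_0,R_0)$ and $(Q_1,R_1)$.

\emph{Equations.} To impose $\alpha+\beta=\gamma$ on three variables, add one follower with nominal position $0$. Attach it to $m$ anchors and to the signals $Q_\alpha$, $R_\beta$, $Q_\gamma$, so that its displacement $w$ must satisfy \eqref{eq:adder}. For a constant bit, use anchors with the appropriate displacement in place of the signal. By Lemma~\ref{lem:logic}(c), the new follower has exactly one consistent position if the equation holds, and none otherwise.

These attachments use a fixed finite list of nominal positions. We give every signal a separate follower for each entry of the list that concerns it. All variables can then be identical copies of one finite gadget that share their anchors. So only finitely many anchors and readings occur.

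\emph{Circuits.} Assume that the circuit has NOT and AND gates. A NOT gate is the equation $\alpha+\alpha'=1$. An AND gate with inputs $\alpha,\beta$ is the system
\[
\pi+\alpha'=\alpha,\qquad\pi+\beta'=\beta,\qquad\alpha'+\beta'=\rho
\]
in new bits. For each input it has exactly one solution, and $\pi=\alpha\beta$. Finally, impose $\omega+0=1$ on the output bit $\omega$. This proves (a).

An infinitesimal motion vanishes on every signal, because each signal follower is attached to anchors. It then vanishes at each equation follower, which proves (b). In a consistent configuration, every follower has displacement $y_1$, $y_2$ or $y_3$. This gives (c), and (d) holds with $\delta_0=\|y_1-y_3\|/4$.
\end{proof}

\begin{corollary}\label{cor:hard}
Let $h$ be curved, of rank $1$ or $d-1$, and allow nonadjacent agents to coincide.
\begin{enumerate}[(a)]
\item Deciding whether given formation constraints are feasible is NP-hard.
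\item Deciding whether an infinitesimally rigid network, given with its true configuration, is uniquely localizable is coNP-hard.
\item Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm localizes to accuracy $\delta_0$ all networks that are infinitesimally rigid and uniquely localizable. This holds even if each follower is given an initial estimate within $\delta$ of its position.
\item There is an infinitesimally rigid, uniquely localizable network with the following property. Assign to each edge any smooth nonnegative penalty on $\Omega$ whose zero set is the prescribed level set. For some positive edge weights, the gradient protocol of the total penalty fails to converge to $p$ from a nonempty open set of initial states.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:circuit}(a).

For (b), given a circuit $C(\chi)$, apply the theorem to $(\sigma\wedge C(\chi))\vee(\neg\sigma\wedge[\chi=0])$. The zero assignment supplies a known configuration. It is the only consistent one exactly when $C$ is unsatisfiable.

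For (c), such an algorithm would find the satisfying assignment of any circuit that has exactly one. By the Valiant--Vazirani theorem \cite{VV}, a polynomial-time solution of this promise problem implies $\mathrm{NP}=\mathrm{RP}$. The initial estimates are supplied by Theorem~\ref{thm:circuit}(c).

For (d), take a single variable, with states $p$ and $p'$ for the bits $1$ and $0$. If $\delta$ is small, Lemma~\ref{lem:sep} gives $z\in\Omega$ with $z+y_3-y_1\in\Omega\setminus F_z$. Join a new anchor to a follower of the signal $Q$, with edge vector $z$ at $p$. Now only $p$ is consistent. The sum of the old penalties vanishes at $p'$, and is at least some $\mu>0$ on a small sphere around $p'$ that does not enclose $p$. If the new edge has small weight, the total penalty is below $\mu$ near $p'$. Gradient trajectories starting there never cross the sphere.
\end{proof}

\section{Classification of Sensors}

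\begin{theorem}[Dichotomy]\label{thm:main}
Let $h$ be a sensor of rank $1$, $d-1$ or $d$. In particular, $h$ may be any sensor in $\R^2$ or $\R^3$. The following statements are equivalent:
\begin{enumerate}[(a)]
\item $h$ is flat;
\item every infinitesimally rigid network is uniquely localizable;
\item for every graph with anchors, the uniquely localizable configurations are dense among the infinitesimally rigid ones;
\item some protocol that uses only the data solves Problem~\ref{prob:loc} for every infinitesimally rigid network.
\end{enumerate}
If they hold, the linear protocol \eqref{eq:protocol} is such a protocol. If they fail, Theorem~\ref{thm:circuit} and Corollary~\ref{cor:hard} apply to $h$.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:flat}, (a) implies the other statements. If (a) fails, the rank is $1$ or $d-1$, and Theorem~\ref{thm:amb} refutes (b) and (c). Its proof gives two infinitesimally rigid networks with the same data, which refutes (d).
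\end{proof}

The restriction on the rank cannot be weakened.

\begin{theorem}[The Remaining Ranks]\label{thm:sharp}
For every $d$ and $k$ with $2\le k\le d-2$, there is a curved sensor of rank $k$ for which every infinitesimally rigid network is uniquely localizable.
\end{theorem}
\begin{proof}
Put $r=d-k\ge2$, and write
\[
z=(a,b,c)\in(\R^2\setminus\{0\})\times\R^r\times\R^{k-2}.
\]
Let $g=a/\|a\|$ and $n(g)=(-g_2,g_1,g_1^2,\dots,g_1^{r-1})^\T\in\R^r$. Define
\[
h(z)=\bigl(g,\ n(g)^\T b-\|a\|^2,\ c\bigr).
\]
The rank is $k$, and the level sets are connected parabolic cylinders. The space $T_z$ consists of the vectors $(\lambda g,\eta,0)$ with $n(g)^\T\eta=2\lambda\|a\|$. There is no blind direction, because the entries of $n$ are linearly independent functions on the circle.

Let $p$ be infinitesimally rigid and $x$ consistent, and write $x_i-p_i=(\xi_i,\eta_i,\zeta_i)$. On each edge, $\xi_j-\xi_i$ is parallel to $g$. Pad $\xi_i$ with zeros to obtain $\tilde\xi_i\in\R^r$. Then $(0,\tilde\xi_i,0)$ is an infinitesimal motion, so $\xi=0$. The second component of $h$ now shows that $(0,\eta_i,0)$ is an infinitesimal motion, so $\eta=0$. Finally, $\zeta$ is constant along edges, and infinitesimal rigidity requires each connected component to contain an anchor. So $\zeta=0$.
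\end{proof}

We can now say in what sense the bearing is unique. Two sensors are identified if they have the same level sets.

\begin{corollary}\label{cor:bearing}
Let $h$ be a sensor with $\Omega=\R^d\setminus\{0\}$. Call it \emph{reliable} if every infinitesimally rigid network is uniquely localizable.
\begin{enumerate}[(a)]
\item If $d=2$, then $h$ is reliable exactly when it is the bearing or the full relative position.
\item If $d\ge3$ and the rank is $1$, then $h$ is not reliable, and Corollary~\ref{cor:hard} applies.
\item If $d\ge3$ and rotations map level sets to level sets, then $h$ is reliable exactly when it is the bearing or the full relative position.
\end{enumerate}
\end{corollary}
\begin{proof}
We use Theorem~\ref{thm:main} and the fact that level sets are closed in $\Omega$.

(a) Rank $2$ gives the relative position. For a flat sensor of rank $1$, each level set is an open ray from the origin or a full line missing the origin. If one is a full line, so are the level sets through nearby points. Being disjoint, they are parallel, which contradicts \eqref{eq:noblind}. So all level sets are rays.

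(b) A flat level set would be a whole hyperplane, less the origin. Two nonparallel hyperplanes meet in more than one point. All level sets would thus be parallel, giving a blind direction.

(c) The space $T_z$ is invariant under the rotations that fix $z$, and it is not $\R^d$. So it is $\{0\}$, $\R z$ or $z^\perp$. The level sets are then points, rays or spheres, and only the first two kinds are flat.
\end{proof}

\section{Examples}

\subsection{Examples of Flat Sensors}

In $\R^3$, azimuth together with height difference is a flat sensor off the vertical axis. Its level sets are horizontal rays.

In the plane, let the neighbor be a disc of known radius, and let the sensor report the direction of its left tangent. The level sets are rays tangent to a circle, so this sensor is flat. Its domain is the exterior of a disc, which shows that Corollary~\ref{cor:bearing}(a) needs its hypothesis on $\Omega$.

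The complex-valued sensor $h(z)=(z_1+\mathrm{i}z_2)/(1+\mathrm{i}z_3)$ on $\R^3$ is also flat. Its level sets are the pairwise skew lines of the affine Hopf fibration \cite{OT}. Protocol \eqref{eq:protocol} applies to all three sensors.

\subsection{Examples of Curved Sensors}

A linear antenna array in $\R^3$ with a common known axis measures $z_3/\|z\|$. Off the axis, this is a sensor whose level sets are cones. It is therefore on the hard side of the dichotomy, although it is a component of the bearing. The same holds for azimuth together with range, whose level sets are semicircles. It also holds, in every dimension, for the $\ell_\nu$ distance with $\nu$ an even integer.

\section{Conclusions}

For analytic semialgebraic sensors of relative position in the plane and in space, under the conditions of Definition~\ref{def:sensor}, flatness of the level sets is exactly what makes infinitesimal rigidity sufficient for localization. Flat sensors admit the linear protocol of \cite{ZZ}, while curved sensors admit ambiguous rigid networks and simulate Boolean circuits. Two questions remain open. One is the correct classification for ranks $2\le k\le d-2$, where Theorem~\ref{thm:sharp} shows that flatness is not necessary. The other is whether the hardness results persist when all agents must occupy distinct points.

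\end{document}
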